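\documentclass[11pt]{article}
\usepackage{amsmath, amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\K}{\mathcal{K}}
\newcommand{\dd}{\,{\rm d}}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{What Counts as a Win in Bayesian Bandits with Exponential Family Distributions?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An arm with exponential family payoffs and a conjugate prior competes with an arm of known payoff. We ask whether observations that match the known payoff can ever count against the unknown arm. They cannot if the payoffs have a log-concave density, or are gamma, Poisson, binomial or negative binomial. For these families and any fixed regular discount sequence, data with average $z$ never bring the break-even value below the smaller of $z$ and its former level. Under geometric discounting it follows that (i) an arm is never abandoned after a payoff as large as the best competing Gittins index; (ii) the cumulative deficit tolerated from an arm increases with its prior weight, to an explicit limit. The first result reverses an inequality conjectured by Yu for the break-even observation. The second gives an asymptotically exact upper bound on the Gittins index. The monotonicity behind these results holds for all horizons if and only if it holds for two stages. Examples show that it can fail without log-concavity, and that discrete log-concavity is not enough.
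\end{abstract}

\section{Introduction}
A decision maker chooses repeatedly between two sources of payoff (arms). Arm 1 produces observations from an exponential family whose parameter has a conjugate prior, with prior sum $\gamma$ and prior weight $\tau$. Arm 2 pays a known amount $\lambda$. The payoff at stage $i$ is weighted by $a_i\geq 0$, and the expected weighted total is to be maximized. For a regular discount sequence $A=(a_1,a_2,\ldots)$, arm 1 is worth pulling exactly when $\lambda$ is at most a break-even value $\Lambda(\gamma,\tau;A)$ (Berry and Fristedt 1985). For geometric discounting $\Lambda$ is the Gittins index, which also solves the problem with several unknown arms (Gittins and Jones 1974).

One of the oldest facts about Bernoulli bandits is that an optimal arm should be pulled again after a success (Bradt, Johnson and Karlin 1956; Berry 1972). With real-valued payoffs it is less clear what a success is. Yu (2011a) proves for exponential families that a sufficiently large observation will do; see Edwards, Fearnhead and Glazebrook (2016) for an application to the largest possible observation. Yu also shows that the break-even observation $b$, which leaves $\Lambda$ unchanged, is at least $\gamma/\tau$, and conjectures that $b\geq\Lambda$. For Dirichlet bandits the inequality $b\geq \Lambda$ was conjectured by Clayton and Berry (1985) and proved by Yu (2011b), by adding prior mass at $\lambda$. These lower bounds say when to leave an arm, but they do not name a payoff that is good enough to keep it.

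The question is closely tied to the effect of prior information. Extending Gittins and Wang (1992), Yu (2011a) shows that $\Lambda$ decreases when one adds observations equal to the prior mean. Bayraktar and Wang (2026) obtain related convex order comparisons for arbitrary priors, again with the posterior mean held fixed. Here we add observations equal to $\lambda$. When $\gamma/\tau<\lambda$, such observations raise the mean and reduce the uncertainty, so the known monotonicity results pull in opposite directions.

We show that the first effect prevails for a large class of families, in the sense that
\begin{equation}
\label{main}
\Lambda(\gamma+tz,\tau+t;A)\geq \min\{\Lambda(\gamma,\tau;A),\,z\},\quad t>0.
\end{equation}
The class contains all families with log-concave densities, and the gamma, Poisson, binomial and negative binomial families. Under geometric discounting the inequality is strict, so that $b<\Lambda$ at every conjugate prior. Moreover, the exploration bonus $\Lambda-\gamma/\tau$ is less than $d_\infty(\Lambda)/\tau$ for an explicit function $d_\infty$, and this bound is asymptotically exact. In the normal case this sharpens a bound of Bather (1983) and Yao (2006), and proves a monotonicity that Yao (2006, Remark 5) observed in the tables of Gittins (1989).

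Section~2 fixes the notation. Section~3 reduces (\ref{main}), and a stronger statement about the value function, to a two-stage condition. The condition is verified for log-concave densities in Section~4 and for the other classical families in Section~5. Sections~6 and 7 derive the stay-on-a-winner rule and the bound on the index. Section~8 gives counterexamples, and Section~9 mentions open questions.

\section{Preliminaries}
We work in the framework of Yu (2011a). Given $\theta$, the observations from arm 1 are independent with density $e^{\theta z-\psi(\theta)}$ relative to a $\sigma$-finite measure $\nu$ that is not concentrated at a point. The natural parameter space $\Theta$ is assumed nonempty and open. Write $\K$ for the interior of the convex hull of the support of $\nu$. Each $\lambda\in\K$ is the mean $\psi'(\theta_\lambda)$ for a unique $\theta_\lambda\in\Theta$. For $\tau>0$ and $\gamma/\tau\in\K$, the $(\gamma,\tau)$ prior has density
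$$e^{\theta\gamma-\tau\psi(\theta)}/Z(\gamma,\tau),\qquad Z(\gamma,\tau)=\int_\Theta e^{\theta\gamma-\tau\psi(\theta)}\dd\theta<\infty .$$
Expectation under this prior is written $E[\,\cdot\,|\gamma,\tau]$, expectation given $\theta$ is written $E_\theta$, and $X$ is an observation from arm 1. We have $E[\psi'(\theta)|\gamma,\tau]=\gamma/\tau$ (Diaconis and Ylvisaker 1979). The marginal density of $X$ relative to $\nu$ is $Z(\gamma+z,\tau+1)/Z(\gamma,\tau)$, and the posterior is the $(\gamma+X,\tau+1)$ prior. The words increasing and decreasing are used in the weak sense.

Two analytic facts will be needed. First, $E_\theta X^+$ increases and $E_\theta(-X)^+$ decreases in $\theta$, so $E_\theta|X|-|\psi'(\theta)|$ is bounded. Hence, for Lipschitz $\phi$, the expectation $E[\phi(X)|\gamma,\tau]$ is a ratio of Laplace transforms that converge on an open set of $(\gamma,\tau)$. It is therefore smooth and may be differentiated under the integral sign. In particular,
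\begin{equation}
\label{cov}
\partial_\gamma E[\phi(X)|\gamma,\tau]=\Cov(\theta,E_\theta\phi(X)\,|\,\gamma,\tau).
\end{equation}
If $\phi$ is increasing then (\ref{cov}) is nonnegative, and it is positive unless $\phi$ is constant $\nu$-almost everywhere. Second, for $\lambda\in\K$ and real $x$,
\begin{equation}
\label{laplace}
E[g(\theta)|\lambda\tau+x,\tau]\to g(\theta_\lambda),\quad\tau\to\infty,
\end{equation}
whenever $g$ is continuous and integrable under one of these priors. Indeed, raising $\tau$ multiplies the density by a power of $e^{\lambda\theta-\psi(\theta)}$, which is strictly log-concave with mode $\theta_\lambda$.

A discount sequence $A$ is nonnegative with finite sum $|A|$, and $A^1=(a_2,a_3,\ldots)$. It is regular if its tail sums form a log-concave sequence. Let $V(\gamma,\tau;\lambda;A)$ be the maximum expected payoff. We use the following known results.
\begin{itemize}
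\item[(P1)] If a Lipschitz function $\phi$ is increasing, decreasing or convex, then $E[\phi(\gamma+X)|\gamma,\tau]$ has the same property as a function of $\gamma$ (Yu 2011a, proofs of Propositions 1 and 2).
\item[(P2)] If $A$ is regular and $a_1>0$, then there is a number $\Lambda=\Lambda(\gamma,\tau;A)$ such that arm 1 is an optimal first choice exactly when $\lambda\leq\Lambda$, and arm 2 exactly when $\lambda\geq\Lambda$. Also, $V>\lambda|A|$ exactly when $\lambda<\Lambda$ (Berry and Fristedt 1985, Chapter 5; Yu 2011a, Section 5).
\item[(P3)] For such $A$, $\Lambda$ is continuous and strictly increasing in $\gamma$, and $\Lambda(c\gamma,c\tau;A)$ decreases in $c>0$ (Yu 2011a, Corollary 2 and Lemma 2).
\end{itemize}
Note that $\Lambda\in\K$, because arm 1 is optimal when $\lambda=\gamma/\tau$ and is not when $\lambda\geq\sup\K$.

Fix $\lambda\in\K$. We describe the prior by its weight $\tau$ and its {\it surplus} $x=\gamma-\lambda\tau$. An observation equal to $\lambda$ raises the weight and leaves the surplus alone. The surplus ranges over the open interval $I_\tau=\tau(\K-\lambda)$, which contains $0$ and expands with $\tau$. Define
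\begin{align*}
W_A(x,\tau)&=\tau\left[V(\lambda\tau+x,\tau;\lambda;A)-\lambda|A|\right],\\
Q_\tau w(x)&=\frac{\tau}{\tau+1}E[w(x+X-\lambda)|\lambda\tau+x,\tau].
\end{align*}
The operator $Q_\tau$ fixes the function $w(y)=y$. Backward induction takes the form
\begin{equation}
\label{dp}
W_A(x,\tau)=\max\left\{a_1x+Q_\tau[W_{A^1}(\cdot,\tau+1)](x),\ W_{A^1}(x,\tau)\right\}.
\end{equation}
The stages after the $n$th contribute at most $\tau E[|\psi'(\theta)-\lambda|\,|\gamma,\tau]\sum_{i>n}a_i$ to $W_A$. Thus $W_A$ is the increasing limit of $W_{A_n}$, where $A_n=(a_1,\ldots,a_n)$.

\section{Monotonicity}
This section shows that the effect of observations equal to $\lambda$ is determined by a single function,
$$G_\lambda(x,\tau)=\frac{\tau}{\tau+1}E[(x+X-\lambda)^+|\lambda\tau+x,\tau].$$
Since $G_\lambda(x,\tau)\geq x^+$, equation (\ref{dp}) identifies $G_\lambda$ as $W_A$ for $A=(0,1)$. Call the exponential family {\it tolerant} if $G_\lambda(x,\tau)$ increases in $\tau$ for every $\lambda\in\K$ and every $x$, over the range where $x\in I_\tau$. The {\it mirror image} of the family is the family of distributions of $-X$.

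\begin{theorem}
\label{thm1}
The following statements are equivalent.
\begin{enumerate}
\item The family is tolerant.
\item For every discount sequence $A$, every $\lambda\in\K$ and every prior $(\gamma,\tau)$,
$$(\tau+t)\left[V(\gamma+t\lambda,\tau+t;\lambda;A)-\lambda|A|\right]$$
increases in $t\geq0$. That is, $W_A(x,\tau)$ increases in $\tau$.
\item For both the family and its mirror image, (\ref{main}) holds for every prior, every $z$ in the closure of the range of means, and every regular $A$ with $a_1>0$.
\end{enumerate}
\end{theorem}

Like the proof of Theorem 2 in Yu (2011a), our proof combines induction with convexity. One cannot expect $Q_\tau w$ to increase in $\tau$ for every convex $w$, since a larger weight gives $X$ lighter tails. We therefore work with a smaller class. For $B\geq0$, let $\mathcal{F}_B$ consist of the convex functions $w$ on an open interval such that $w(y)$ increases, $w(y)-By$ decreases, and $w(y)\geq By^+$. Any such $w$ extends to a member of $\mathcal{F}_B$ on $\mathbf{R}$: take the supremum of its supporting lines and the two lines $0$ and $By$.

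\begin{lemma}
\label{lem1}
For any family, $W_A(\cdot,\tau)\in\mathcal{F}_{|A|}$.
\end{lemma}
\begin{proof}
It suffices to treat finite horizons, by induction from $W=0$ at horizon zero. The operator $Q_\tau$ is positive and fixes the identity function, so by (P1) it preserves $\mathcal{F}_{|A^1|}$. Hence both terms in (\ref{dp}) are convex and increasing in $x$, and both become decreasing when $|A|x$ is subtracted. The first is at least $|A|x$ and the second is at least $0$.
\end{proof}

Next we put tolerance in differential form. For real $c$ define
\begin{align*}
C(c)&=\frac{\tau}{\tau+1}E[(X-c)^+|\gamma,\tau],\\
h(c)&=(\tau+1)\,\partial_\gamma C(c),\qquad
D(c)=\partial_\tau C(c)+\frac{\gamma+c}{\tau+1}\,\partial_\gamma C(c),
\end{align*}
where the dependence on $(\gamma,\tau)$ is suppressed. Apply (\ref{cov}) to the increasing functions $(z-c)^+$, $z-(z-c)^+$ and $(z-c)^+-(z-c')^+$, where $c<c'$. This gives
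\begin{equation}
\label{hmono}
0\leq h(c')\leq h(c)\leq1,\quad\text{with } h(c')<h(c)\text{ if }(c,c')\text{ meets }\K.
\end{equation}
If $\gamma=\lambda\tau+x$ and $c=\lambda-x$, then $\lambda=(\gamma+c)/(\tau+1)$, so that
$$G_\lambda(x,\tau)=C(c),\qquad \partial_\tau G_\lambda(x,\tau)=D(c).$$
Every triple $(\gamma,\tau,c)$ with $c\in\K$ arises in this way. If $c\notin\K$, then $C(c)$ is either $0$ or $(\gamma+c)/(\tau+1)-c$, and $D(c)=0$. Hence the family is tolerant if and only if $D\geq0$ everywhere. The definitions also give, for any real $c$ and $u$,
\begin{equation}
\label{shift}
\left(\partial_\tau+\frac{\gamma+c}{\tau+1}\,\partial_\gamma\right)C(c+u)=D(c+u)-\frac{u\,h(c+u)}{(\tau+1)^2}.
\end{equation}

\begin{lemma}
\label{lem2}
Suppose the family is tolerant and $w\in\mathcal{F}_B$ is defined on $\mathbf{R}$. Then $Q_\tau w(x)$ increases in $\tau$. It increases strictly if $x<0$ and the right derivative of $w$ at $x$ is positive.
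\end{lemma}
\begin{proof}
The right derivative of $w$ tends to $0$ at $-\infty$ and to $B$ at $+\infty$. It is the distribution function of a measure $m$ of mass $B$, and
$$w(y)=w_0+\int(y-u)^+\dd m(u),\qquad w_0=w(-\infty)\geq0.$$
We have $0\leq w(y)-By=w_0-\int\min\{y,u\}\dd m(u)$. Taking $y=0$ and then letting $y\to\infty$ shows that $m$ has a finite first moment, with
\begin{equation}
\label{moment}
\int u\dd m(u)\leq w_0.
\end{equation}
Put $\gamma=\lambda\tau+x$ and $c=\lambda-x$. Then
$$Q_\tau w(x)=\frac{\tau w_0}{\tau+1}+\int C(c+u)\dd m(u).$$
Differentiate in $\tau$ with $x$ and $\lambda$ fixed. The derivative may be taken inside the integral, by differentiating the prior density and using Fubini's theorem. By (\ref{shift}) and $D\geq0$,
\begin{align*}
(\tau+1)^2\,\partial_\tau Q_\tau w(x)&\geq w_0-\int u\,h(c+u)\dd m(u)\\
&=\left[w_0-h(c)\int u\dd m(u)\right]+\int u\,[h(c)-h(c+u)]\dd m(u).
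\end{align*}
The first term is nonnegative by (\ref{hmono}) and (\ref{moment}). The last integrand is nonnegative because $h$ decreases.

Under the additional assumptions, $m$ charges $(-\infty,x]$. For $u\leq x<0$ we have $c+u\leq\lambda<c$, so $(c+u,c)$ meets $\K$ and the integrand is positive by (\ref{hmono}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Assume Part 1. We prove Part 2 for finite horizons by induction, and the general case follows by taking limits. Let $\tau<\tau'$ and $x\in I_\tau$. By Lemma~\ref{lem1}, $W_{A^1}(\cdot,\tau'+1)$ has an extension $w\in\mathcal{F}_{|A^1|}$ to $\mathbf{R}$. Then
$$Q_\tau[W_{A^1}(\cdot,\tau+1)](x)\leq Q_\tau w(x)\leq Q_{\tau'}w(x),$$
by the induction hypothesis and Lemma~\ref{lem2}. Thus the first term in (\ref{dp}) increases in $\tau$, and the second does so by the induction hypothesis. Conversely, Part 2 with $A=(0,1)$ is Part 1.

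Assume Parts 1 and 2. Inequality (\ref{main}) is trivial if $z=\inf\K$. Otherwise take any $\lambda\in\K$ smaller than its right side. By (P2), $V>\lambda|A|$ at the prior $(\gamma,\tau)$. The same holds at $(\gamma+t\lambda,\tau+t)$ by Part 2, and then at $(\gamma+tz,\tau+t)$ by Lemma~\ref{lem1}. So the left side of (\ref{main}) exceeds $\lambda$, and (\ref{main}) follows. The function $G^*$ of the mirror image satisfies
\begin{equation}
\label{mirror}
G^*_{-\lambda}(-x,\tau)=G_\lambda(x,\tau)-x.
\end{equation}
Hence the mirror image is tolerant as well, and Part 3 holds.

Finally assume Part 3. Let $x<0$ and $G_\lambda(x,\tau)>0$. Consider the two-stage sequence $a_1=G_\lambda(x,\tau)$, $a_2=-x$, which is regular. The two terms in (\ref{dp}) are $a_1x+a_2G_\lambda(x,\tau)=0$ and $a_2x^+=0$. Both arms are optimal, so $\Lambda(\lambda\tau+x,\tau;A)=\lambda$. By (\ref{main}) with $z=\lambda$, arm 1 is optimal at surplus $x$ and weight $\tau+t$. This means $a_1x+a_2G_\lambda(x,\tau+t)\geq0$, that is, $G_\lambda(x,\tau+t)\geq G_\lambda(x,\tau)$. The last inequality is trivial if $G_\lambda(x,\tau)=0$. It extends to $x>0$ by (\ref{mirror}) and to $x=0$ by continuity.
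\end{proof}

\section{Bandits with log-concave densities}
The main result, Theorem~\ref{thm2}, gives a sufficient condition for tolerance that can be read off from the density. It covers the normal and exponential families, the families generated by the uniform, logistic, Laplace and hyperbolic secant distributions, and all truncations of these to intervals.

\begin{theorem}
\label{thm2}
If $\nu$ has a log-concave Lebesgue density, then the family is tolerant.
\end{theorem}

The proof uses sign-change arguments of the kind developed by Karlin (1968). At zero surplus, the expected positive and negative parts of the next surplus are equal for every $\tau$. Log-concavity turns this identity into an inequality at every other surplus.

\begin{proof}
Shifting the observations, or exponentially tilting $\nu$, preserves both log-concavity and tolerance. We may therefore assume that $\lambda=0$ and that the density $f$ of $\nu$ is a probability density with mean zero. Then $\psi\geq\psi(0)=0$, and $f>0$ on $\K$. For $x\in I_\tau=\tau\K$ define
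$$H(x,\tau)=\frac{Z(x,\tau)}{\tau},\qquad J(x,\tau)=-\partial_\tau\log H(x,\tau)=\frac1\tau+E[\psi(\theta)|x,\tau],$$
$$R_\pm(x,\tau)=\int_{\pm y>0}|y|\,H(y,\tau+1)f(y-x)\dd y.$$
Only $y\in x+\K\subset I_{\tau+1}$ contribute to these integrals. The formula for the marginal density of $X$, and the fact that $Q_\tau$ fixes the identity function, give
\begin{equation}
\label{R}
G_0(x,\tau)=\frac{R_+(x,\tau)}{H(x,\tau)}=x+\frac{R_-(x,\tau)}{H(x,\tau)}.
\end{equation}
Since $H$ is positive, decreasing and convex in $\tau$, we may differentiate $R_\pm$ in $\tau$ under the integral sign.

Fix $\tau$ and put $j(y)=J(y,\tau+1)$. We first show that
\begin{equation}
\label{quasi}
j(y_2)<\max\{j(y_1),j(y_3)\},\quad y_1<y_2<y_3.
\end{equation}
Write the maximum as $1/(\tau+1)+\ell$, where $\ell>0$. The function $\psi$ is strictly convex and tends to infinity at both ends of $\Theta$. So $\psi-\ell$ is negative between two roots $\theta_1<\theta_2$ and positive outside them. There are $p,q>0$ such that the strictly convex function
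$$pe^{(y_1-y_2)\theta}+qe^{(y_3-y_2)\theta}-1$$
vanishes at $\theta_1$ and $\theta_2$, and it then has the same sign as $\psi-\ell$. Consequently
$$F(y)=\int_\Theta(\psi(\theta)-\ell)\,e^{y\theta-(\tau+1)\psi(\theta)}\dd\theta$$
satisfies $F(y_2)<pF(y_1)+qF(y_3)\leq0$, which is (\ref{quasi}).

By (\ref{R}), the positive functions $R_+(0,\cdot)$ and $R_-(0,\cdot)$ coincide. Let $-k$ be their common logarithmic derivative at $\tau$. Define $\varphi(y)=yH(y,\tau+1)(j(y)-k)$ and
\begin{align*}
T_+(x)&=\int_{y>0}\varphi(y)f(y-x)\dd y=-\partial_\tau R_+(x,\tau)-kR_+(x,\tau),\\
T_-(x)&=\int_{y<0}\varphi(y)f(y-x)\dd y=\partial_\tau R_-(x,\tau)+kR_-(x,\tau).
\end{align*}
Then $T_+(0)=T_-(0)=0$. By (\ref{quasi}), $j=k$ at no more than two points. Hence $j-k$ takes both signs on $\K\cap(0,\infty)$, and also on $\K\cap(-\infty,0)$. Using (\ref{quasi}) again, we see that $\{j<k\}$ is an interval $(y_-,y_+)$, where $y_-<0<y_+$ and $y_\pm\in\K$. It follows that
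$$(y-y_+)\varphi(y)\geq0\quad\text{for }y>0,\qquad (y-y_-)\varphi(y)\geq0\quad\text{for }y<0.$$
Log-concavity of $f$ gives, for all $x$ and $y$,
$$x\,(y-y_\pm)\left[f(y-x)f(y_\pm)-f(y)f(y_\pm-x)\right]\geq0.$$
Multiply by $\varphi(y)/(y-y_\pm)$ and integrate over the corresponding half-line. We get $xf(y_\pm)T_\pm(x)\geq xf(y_\pm-x)T_\pm(0)=0$, and so
\begin{equation}
\label{sign}
xT_+(x)\geq0,\qquad xT_-(x)\geq0.
\end{equation}

By (\ref{R}) we have $R_+-R_-=xH$, and therefore
$$T_+(x)+T_-(x)=xH(x,\tau)\,(J(x,\tau)-k).$$
Together with (\ref{sign}), this shows that $J(x,\tau)\geq k$ for $x\neq0$. Differentiating the two expressions in (\ref{R}) now yields
$$H\,\partial_\tau G_0=(J-k)R_+-T_+=(J-k)R_-+T_-,$$
with all terms evaluated at $(x,\tau)$. By (\ref{sign}), the middle expression is nonnegative for $x<0$, and the last is nonnegative for $x>0$. The case $x=0$ follows by continuity.
\end{proof}

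\section{Gamma, Poisson, binomial and negative binomial bandits}
Theorem~\ref{thm2} does not apply to discrete payoffs, or to gamma payoffs with shape less than one. For the classical families, $G_\lambda$ can be expressed through beta variables in a form that makes the monotonicity visible.

\begin{theorem}
\label{thm3}
The Poisson family, the binomial families, and the gamma and negative binomial families with any fixed shape $r>0$ are tolerant.
\end{theorem}
\begin{proof}
Let $\Gamma_\alpha$ denote a gamma variable with shape $\alpha$ and unit scale. For $N>\alpha$, let $Y(\alpha,N)$ denote $N$ times a ${\rm Beta}(\alpha,N-\alpha)$ variable. Variables written separately in a formula are independent. We use three standard facts.
\begin{itemize}
\item[(a)] $Eg(\Gamma_{\alpha+1})=E[\Gamma_\alpha\, g(\Gamma_\alpha)]/\alpha$, with the same $\Gamma_\alpha$ in both places.
\item[(b)] The pair $(\Gamma_\alpha,\Gamma_{N-\alpha})$ is distributed as $\Gamma_N\cdot(U,1-U)$, where $U=Y(\alpha,N)/N$.
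\item[(c)] $E\phi(Y(\alpha,N))$ increases in $N$ for convex $\phi$.
\end{itemize}
For (c), note that by (b), if $N<N'$ then $Y(\alpha,N')$ is distributed as $Y(\alpha,N)$ times the independent factor $Y(N,N')/N$, which has mean one.

Fix $\lambda\in\K$ and $c=\lambda-x\in\K$, and put $s=\tau+1$. Then $\gamma+c=\lambda s$ and $G_\lambda(x,\tau)=C(c)$. In the discrete cases we assume for now that $c$ is an integer.

For the gamma family, $X$ is marginally distributed as $\gamma\Gamma_r/\Gamma_{r\tau+1}$. By (a) and (b),
$$C(c)=\frac{E(\gamma\Gamma_r-c\,\Gamma_{r\tau})^+}{rs}=E\left(\frac\lambda rY(r,rs)-c\right)^+.$$

If $X$ is Poisson with mean $\omega$, then $E(X-c)^+=E(\omega-\Gamma_c)^+$, since both sides vanish at $\omega=0$ and have derivative $\Pr(\Gamma_c\leq\omega)$. For the Poisson family, $\omega$ is distributed as $\Gamma_\gamma/\tau$, and
$$C(c)=\frac{E(\Gamma_\gamma-\tau\Gamma_c)^+}{s}=E\left(\lambda-Y(c,\lambda s)\right)^+.$$

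For the negative binomial family, $e^\theta$ has a ${\rm Beta}(\gamma,r\tau+1)$ prior. So $X$ is a Poisson mixture with $\omega$ distributed as $\Gamma_r\Gamma_\gamma/\Gamma_{r\tau+1}$. Use (a), and then apply (b) to $(\Gamma_r,\Gamma_{r\tau})$ and $(\Gamma_c,\Gamma_\gamma)$. This gives
$$C(c)=\frac{E(\Gamma_r\Gamma_\gamma-\Gamma_c\Gamma_{r\tau})^+}{rs}=E\left(\frac\lambda rY(r,rs)-Y(c,\lambda s)\right)^+.$$

If $X$ is ${\rm Binomial}(r,p)$, then $E(X-c)^+=rE(p-U)^+$ with $U\sim{\rm Beta}(c,r-c)$, again by differentiation. The prior on $p$ is ${\rm Beta}(\gamma,r\tau-\gamma)$. Represent $p$ and $U$ by gamma variables, and regroup these as $(\Gamma_{r-c},\Gamma_{r\tau-\gamma})$ and $(\Gamma_c,\Gamma_\gamma)$. Then (b) gives
\begin{align*}
C(c)&=\frac{E(\Gamma_{r-c}\Gamma_\gamma-\Gamma_c\Gamma_{r\tau-\gamma})^+}{rs}\\
&=E\left(\frac\lambda rY(r-c,(r-\lambda)s)-\frac{r-\lambda}{r}Y(c,\lambda s)\right)^+.
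\end{align*}

By (c), each of the four final expressions increases in $s$ for fixed $\lambda$ and $c$. Recall that $D=0$ outside $\K$. The gamma case is thus complete, and in the discrete cases $D(i)\geq0$ for every integer $i$ and every prior. In those cases $C$ is linear between consecutive integers. For $0\leq v\leq1$, identity (\ref{shift}) therefore gives
$$D(i+v)=(1-v)D(i)+vD(i+1)+\frac{v(1-v)}{(\tau+1)^2}\,[h(i)-h(i+1)],$$
which is nonnegative by (\ref{hmono}).
\end{proof}

\section{Stay-on-a-winner}
From now on $A=(1,\beta,\beta^2,\ldots)$ with $0<\beta<1$, unless stated otherwise, and we omit $A$ from the notation. Because $A^1=\beta A$, inequality (\ref{main}) now compares the indices of an arm before and after actual pulls. Equation (\ref{dp}) reduces to
\begin{equation}
\label{geo}
W=\max\{W^1,0\},\qquad W^1(x,\tau)=x+\beta Q_\tau[W(\cdot,\tau+1)](x).
\end{equation}
By (P2), $W^1(x,\tau)$ has the same sign as $\Lambda(\lambda\tau+x,\tau)-\lambda$. By Lemma~\ref{lem1} and (P1), it is convex in $x$ with slope at least one. The break-even observation $b=b(\gamma,\tau)$ is defined by $\Lambda(\gamma+b,\tau+1)=\Lambda(\gamma,\tau)$.

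Theorem~\ref{thm4} shows that a payoff equal to the current index strictly raises the index.

\begin{theorem}
\label{thm4}
Suppose the family is tolerant. Then, for $t>0$ and $z\in\bar\K$,
$$\Lambda(\gamma+tz,\tau+t)>\min\{\Lambda(\gamma,\tau),\,z\}.$$
In particular, $\gamma/\tau\leq b(\gamma,\tau)<\Lambda(\gamma,\tau)$.
\end{theorem}
\begin{proof}
We may assume $z>\inf\K$. Let $\lambda\in\K$ be the minimum on the right, and put $x=\gamma-\lambda\tau$. It suffices to show that $W(x,\tau+t)>0$. If $\lambda<\Lambda(\gamma,\tau)$, this follows from Theorem~\ref{thm1}.

Suppose $\lambda=\Lambda(\gamma,\tau)$, so that $W^1(x,\tau)=0$. Since $W^1(0,\tau)\geq\beta G_\lambda(0,\tau)>0$, we have $x<0$. Let $w\in\mathcal{F}_{|A|}$ extend $W(\cdot,\tau+t+1)$ to $\mathbf{R}$. By (\ref{main}), $W^1(x,\tau+t+1)\geq0$, so the right derivative of $w$ at $x$ is at least one. The strict part of Lemma~\ref{lem2}, followed by Theorem~\ref{thm1}, gives
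$$W^1(x,\tau+t)=x+\beta Q_{\tau+t}w(x)>x+\beta Q_\tau w(x)\geq W^1(x,\tau)=0.$$

By (P3), $\Lambda(\gamma+z,\tau+1)$ is continuous and strictly increasing in $z$, and is at most $\Lambda(\gamma,\tau)$ at $z=\gamma/\tau$. We have just shown that it exceeds $\Lambda(\gamma,\tau)$ at $z=\Lambda(\gamma,\tau)$. The claim about $b$ follows.
\end{proof}

With finitely many independent arms, it is optimal to follow an index rule, that is, always to pull an arm of largest Gittins index (Gittins and Jones 1974). Corollary~\ref{cor1} says that any payoff reaching the best competing index is a win. So is any string of payoffs that reaches it on average. The other arms need not belong to exponential families.

\begin{corollary}
\label{cor1}
Let arm 1 have a tolerant family and a conjugate prior. Suppose an index rule pulls arm 1 at $t$ consecutive stages, obtains $X_1,\ldots,X_t$, and then switches. If $\lambda$ is the largest index among the other arms during this run, then
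$$\frac{X_i+\cdots+X_t}{t-i+1}<\lambda,\quad i=1,\ldots,t.$$
\end{corollary}
\begin{proof}
Just before $X_i$ is observed, the index of arm 1 is at least $\lambda$. If the average were at least $\lambda$, then by Theorem~\ref{thm4} the index would exceed $\lambda$ after $X_t$, and the rule would not switch.
\end{proof}

{\bf Remark.} Yu (2011a) states the conjecture $b\geq\Lambda$ for finite regular sequences. Under any tolerant family and any conjugate prior, it fails for $A_n=(1,\beta,\ldots,\beta^{n-1})$ once $n$ is large. Indeed, choose $z$ strictly between $b(\gamma,\tau)$ and $\Lambda(\gamma,\tau)$. Since $W_{A_n}\uparrow W$, the break-even values converge by (P2). Hence $\Lambda(\gamma+z,\tau+1;A_n^1)>\Lambda(\gamma,\tau;A_n)>z$ for large $n$. There is no conflict with the Dirichlet result of Yu (2011b), even for binary data. An observation in $(0,1)$ is a fractional success here, whereas in the Dirichlet model it is a third outcome.

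\section{The exploration bonus}
For $\lambda\in\K$, define the {\it tolerated deficit}
$$d(\lambda,\tau)=\sup\{\lambda\tau-\gamma:\ \Lambda(\gamma,\tau)>\lambda\}=\sup\{-x:\ W(x,\tau)>0\}.$$
It measures how far the total payoff of arm 1, prior sum included, may lag behind that of arm 2 before arm 1 is given up. By (P3), the deficit per observation, $d(\lambda,\tau)/\tau$, decreases in $\tau$. Theorem~\ref{thm5} shows that the deficit itself increases, and identifies its limit. Let $S_n$ be the sum of $n$ independent observations with parameter $\theta_\lambda$, and put
$$d_\infty(\lambda)=\sum_{n=1}^\infty\frac{\beta^n}{n}E(S_n-n\lambda)^+.$$
The $n$th term is at most $\beta^n\sqrt{\psi''(\theta_\lambda)/(4n)}$, so $d_\infty$ is finite and continuous on $\K$.

\begin{theorem}
\label{thm5}
Suppose the family is tolerant. Then $d(\lambda,\tau)$ increases in $\tau$, with limit $d_\infty(\lambda)$. For every prior,
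\begin{equation}
\label{bonus}
\Lambda(\gamma,\tau)-\frac\gamma\tau<\frac{d_\infty(\Lambda(\gamma,\tau))}{\tau}.
\end{equation}
For fixed $\mu\in\K$, we have $\tau[\Lambda(\tau\mu,\tau)-\mu]\to d_\infty(\mu)$ as $\tau\to\infty$.
\end{theorem}

For normal payoffs with unit variance, $d(\lambda,\tau)=\tau\Lambda(0,\tau)$ by translation. Hence
$$\tau\Lambda(0,\tau)\ \uparrow\ \sum_{n=1}^\infty\frac{\beta^n}{\sqrt{2\pi n}}.$$
This is the monotonicity noted numerically by Yao (2006, Remark 5). The diffusion bound of Bather (1983), combined with Theorem 2 of Yao (2006), gives the larger constant $(2\log(1/\beta))^{-1/2}$, in which an integral replaces the sum. At $\beta=1/2$ the two constants are $0.322$ and $0.849$. Multiplying the first by $\sqrt{1-\beta}$ gives $0.227$, which agrees with Gittins's numerical estimate as reported by Yao. For exponential payoffs, (\ref{bonus}) becomes
$$\Lambda(\gamma,\tau)<\frac{\gamma}{\tau-\rho}\quad\text{for }\tau>\rho,\qquad\text{where }\rho=\sum_{n=1}^\infty\frac{(\beta n/e)^n}{n!}.$$

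The limiting problem is one of stopping a random walk. Its solution in terms of the maximum of the walk is due to Darling, Liggett and Taylor (1972); we verify the form that we need.

\begin{proof}[Proof of Theorem~\ref{thm5}]
Write $d_\infty=d_\infty(\lambda)$ and $B=1/(1-\beta)$. Let $\xi$ be distributed as $S_1-\lambda$, and put $Q_\infty w(x)=Ew(x+\xi)$. Let $L$ satisfy $\Pr(L\geq n)=\beta^n$ for $n=0,1,\ldots$, with $L$, $\xi$ and the walk independent. Define $M=\max_{0\leq n\leq L}(n\lambda-S_n)$. For a random walk $U_n$ with integrable steps and $U_0=0$, one has $E\max_{0\leq i\leq n}U_i=\sum_{i=1}^nEU_i^+/i$ (Kac 1954; Spitzer 1956). As $S_n-n\lambda$ has mean zero, this gives $EM=d_\infty$. Set
$$w_*(x)=B\,E(x+d_\infty-M)^+.$$
Then $w_*\in\mathcal{F}_B$, and $w_*(x)>0$ exactly when $x>-d_\infty$. By conditioning on whether $L=0$, we see that the law of $M$ is the mixture of $0$ and $(M-\xi)^+$ with weights $1-\beta$ and $\beta$. For $x\geq-d_\infty$, therefore,
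\begin{align*}
w_*(x)/B&=x+E(M-x-d_\infty)^+\\
&=x+\beta E(M-\xi-x-d_\infty)^+=x+\beta\left[Q_\infty w_*(x)/B-x\right].
\end{align*}
That is, $w_*(x)=x+\beta Q_\infty w_*(x)$. The right side increases in $x$ and vanishes at $-d_\infty$, so
\begin{equation}
\label{fixed}
w_*(x)=\max\{x+\beta Q_\infty w_*(x),\,0\},\quad x\in\mathbf{R}.
\end{equation}

By Lemma~\ref{lem2} and (\ref{laplace}), $Q_\tau w_*\leq Q_\infty w_*$. Induction on the horizon, using (\ref{dp}) and (\ref{fixed}), then gives $W(\cdot,\tau)\leq w_*$ for all $\tau$. By Theorem~\ref{thm1}, $W(x,\tau)$ increases to a limit $W_\infty(x)$, and $Bx^+\leq W_\infty(x)\leq w_*(x)$. By (\ref{laplace}), the marginal density of $X$ converges pointwise to the density with parameter $\theta_\lambda$. Fatou's lemma applied to (\ref{geo}) yields
$$W_\infty(x)\geq\max\{x+\beta Q_\infty W_\infty(x),\,0\}.$$
Hence $0\leq w_*-W_\infty\leq\beta Q_\infty(w_*-W_\infty)$. The difference is bounded, because $w_*(x)-Bx^+\leq w_*(0)$, so it is zero. Thus the sets $\{x:W(x,\tau)>0\}$ increase to $(-d_\infty,\infty)$, which proves the first claim.

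If $\lambda=\Lambda(\gamma,\tau)$, then $\lambda\tau-\gamma=d(\lambda,\tau)$ by (P3). By Theorem~\ref{thm4} and the continuity of $W$ in $x$, this is strictly less than $d(\lambda,\tau+1)$. Inequality (\ref{bonus}) follows.

Finally put $\lambda_\tau=\Lambda(\tau\mu,\tau)$. By (P3), $\lambda_\tau\in[\mu,\lambda_1]\subset\K$ for $\tau\geq1$. So (\ref{bonus}) implies $\lambda_\tau\to\mu$ and $\limsup\tau(\lambda_\tau-\mu)\leq d_\infty(\mu)$. For $\tau\geq\tau_0$ we have $\tau(\lambda_\tau-\mu)=d(\lambda_\tau,\tau)\geq d(\lambda_\tau,\tau_0)$. The function $d(\cdot,\tau_0)$ is lower semicontinuous by its definition, so $\liminf\tau(\lambda_\tau-\mu)\geq d(\mu,\tau_0)$. Now let $\tau_0\to\infty$.
\end{proof}

\section{Counterexamples}
Unlike (P3), the stay-on-a-winner rule of Section~6 does not hold for all exponential families. Proposition~\ref{prop1} turns a failure at two stages into a failure under geometric discounting.

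\begin{proposition}
\label{prop1}
Suppose $G_\lambda(0,\tau+1)<G_\lambda(0,\tau)$. Then for all small $\beta$ there is a $\gamma$ such that
$$\Lambda(\gamma+\lambda,\tau+1)<\lambda<\Lambda(\gamma,\tau).$$
\end{proposition}
\begin{proof}
Compare the optimal continuation with retiring after the second stage, and with learning $\theta$ at that time. This gives
$$0\leq W^1(x,\tau)-x-\beta G_\lambda(x,\tau)\leq\frac{\beta^2\tau}{1-\beta}E[(\psi'(\theta)-\lambda)^+|\lambda\tau+x,\tau].$$
Take $g$ strictly between $G_\lambda(0,\tau+1)$ and $G_\lambda(0,\tau)$, and let $x=-\beta g$. As $\beta\downarrow0$, we have $W^1(x,\tau)/\beta\to G_\lambda(0,\tau)-g>0$. Likewise $W^1(x,\tau+1)/\beta$ has a negative limit. Put $\gamma=\lambda\tau+x$.
\end{proof}

Against a known payoff slightly below $\lambda$, such an arm must be pulled, and must then be dropped after paying $\lambda$.

\medskip
{\bf Example 1.} Let $\nu$ be the law of the difference of two independent gamma variables with shape $\alpha$ and unit scale. Then $\psi(\theta)=-\alpha\log(1-\theta^2)$ on $(-1,1)$. For $\alpha\geq1$ the density is log-concave, being a convolution of log-concave densities, and the family is tolerant. For any $\alpha$, the two variables have rates $1-\theta$ and $1+\theta$ given $\theta$. So $q(\theta)=\Pr_\theta(X>0)$ is the ${\rm Beta}(\alpha,\alpha)$ distribution function evaluated at $(1+\theta)/2$, and $q'(\theta)$ is proportional to $(1-\theta^2)^{\alpha-1}$. Under the $(0,\tau)$ prior the posterior mean of $\psi'(\theta)$ is $X/(\tau+1)$. Integration by parts gives
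$$G_0(0,\tau)=\tau E[\psi'(\theta)q(\theta)|0,\tau]=E[q'(\theta)|0,\tau].$$
For $\alpha<1$, $q'$ is a strictly increasing function of $\psi$, and $\partial_\tau G_0(0,\tau)=-\Cov(\psi,q'\,|\,0,\tau)<0$. Proposition~\ref{prop1} then applies at every $\tau$. Among these families, tolerance is therefore equivalent to log-concavity.

\medskip
{\bf Example 2.} Let $\nu$ put masses $1,20,1$ at $-1,0,1$, so that each pull is a loss, a draw or a win. This sequence is log-concave. Define $a>0$ by $\cosh a=10$, and note that $a<3$. We have
$$\int_{\mathbf{R}}\frac{{\rm d}\theta}{\cosh a+\cosh\theta}=\frac{2a}{\sinh a},\qquad
\int_{\mathbf{R}}\frac{{\rm d}\theta}{(\cosh a+\cosh\theta)^2}=\frac{2(a\cosh a-\sinh a)}{\sinh^3a}.$$
Under the $(0,1)$ prior, $\Pr(X=0)$ is $\cosh a$ times the ratio of the second integral to the first. By symmetry,
$$G_0(0,1)=\frac{1-\Pr(X=0)}4=\frac14\left(\frac{\coth a}a-\frac1{\sinh^2a}\right)>\frac14\left(\frac13-\frac1{99}\right)=\frac8{99}.$$
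But $G_0(0,\tau)\to1/22<8/99$ by (\ref{laplace}). So Proposition~\ref{prop1} applies at some integer $\tau$: a draw can turn a positive index into a negative one. The direct analogue of Theorem~\ref{thm2} for log-concave sequences is false.

\section{Discussion}
Theorem~\ref{thm1} holds for every discount sequence, but it compares two priors under the same sequence. When the discounting is not geometric, a pull also changes the remaining sequence, and $b<\Lambda$ need not hold. With two stages and $a_1,a_2>0$, for example, $b=\Lambda+\tau(\Lambda-\gamma/\tau)>\Lambda$. We have not determined the horizon at which this inequality reverses. Nor do we have a shape condition for discrete families that would explain both Theorem~\ref{thm3} and Example~2.

For tolerant families and geometric discounting, Theorem~\ref{thm5} and (P3) combine to give
$$d(\lambda,\tau)\leq d(\lambda,\tau')\leq\frac{\tau'}{\tau}\,d(\lambda,\tau),\quad \tau<\tau'.$$
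Both inequalities would follow if $d(\lambda,\cdot)$ were concave, that is, if the priors $(\gamma,\tau)$ at which arm 1 is optimal formed a convex set. We do not know whether this is so for log-concave densities.

\end{document}
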